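# Finite-time Analysis of the Multiarmed Bandit Problem, Play by Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer, Cesa-Bianchi and Fischer proved a finite-time logarithmic bound on the total regret for bandits with bounded rewards. We prove a finite-time bound for each single play, with the optimal constant. For $K$ machines with arbitrary reward distributions on $[0,1]$, our policy chooses a suboptimal machine $j$ at play $n$ with probability at most $(1/\kappa_j^*+o(1))/n$, where $\kappa_j^*$ is the divergence in the Burnetas–Katehakis lower bound. The error term has an explicit form that is uniform over all distributions. The bound holds from play $(K/\Delta_j^2)^{1/(1-\eta)}$ on, where $\Delta_j$ is the gap of the machine and $\eta>0$ is arbitrarily small. We show that $\eta=0$ is impossible. The same policy has instantaneous regret of order at most $\min\{\sum_j 1/(n\Delta_j),\sqrt{K/n}\}$ at every play.

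**Keywords:** bandit problems, instantaneous regret, finite-time bounds, sequential tests

## 1. Introduction

A learner who chooses repeatedly among actions with unknown payoffs must spend some choices on actions that look inferior. The multi-armed bandit is the standard model for asking how many such choices are needed. Here we also ask how they can be spread over time.

There are $K\ge2$ machines. Machine $i$ yields rewards with an unknown distribution $P_i$ on $[0,1]$ and mean $\mu_i$, and all rewards are independent. A policy chooses the machine $I_n$ of play $n$ from past observations, possibly at random, and does not know the horizon. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(n)$ count the plays of machine $i$ up to time $n$. The *instantaneous regret* and the *regret* are

$$r_n=\sum_j\Delta_j\,\mathbb P\{I_n=j\},\qquad R_n=\sum_{t\le n}r_t .$$

Define

$$\kappa_j(v)=\inf\{D(P_j\|P):\ P\text{ is a distribution on }[0,1]\text{ with mean}>v\},\qquad \kappa_j^*=\kappa_j(\mu^*),$$

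where $D$ is the Kullback–Leibler divergence and $\inf\emptyset=\infty$. Extending Lai and Robbins (1985), Burnetas and Katehakis (1996) showed that a policy with subpolynomial regret on every instance satisfies

$$\liminf_{n\to\infty}\ \mathbb E[T_j(n)]/\ln n\ \ge\ 1/\kappa_j^* \tag{1}$$

for each suboptimal $j$. The main theorem of Auer, Cesa-Bianchi and Fischer (2002) states that their policy UCB1 satisfies, for all $n$,

$$R_n\le 8\sum_{j:\Delta_j>0}\frac{\ln n}{\Delta_j}+\Big(1+\frac{\pi^2}3\Big)\sum_j\Delta_j. \tag{2}$$

Later work reached the constant in (1) (Honda & Takemura, 2010, 2015; Cappé et al., 2013) and the minimax order $\sqrt{Kn}$ (Audibert & Bubeck, 2009). Lattimore (2018) obtained both for Gaussian rewards, and Garivier et al. (2022) for all distributions on $[0,1]$.

These results bound sums and say little about a given play. With constant rewards, for example, UCB1 has $\mathbb P\{I_n=j\}=1$ for infinitely many $n$. Auer et al. point out that an instantaneous bound is stronger than (2). Their Theorem 3 gives one, $c/(d^2n)+o(1/n)$ with $c>5$, for a policy that must be told a lower bound $d$ on the gaps.

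Without such knowledge, Seldin and Lugosi (2017) explore at a rate of order $\ln n/(n\Delta_j^2)$. Liu et al. (2024) bound the gap of every play by $\tilde O(\sqrt{K/n})$ at a fixed confidence level. The closest result is that of Zhan, Han and Zhang (2025), who prove $\mathbb P\{I_n=j\}=O(K^4\Delta_{\min}^{-8}\ln^4(2K)/n)$ for Tsallis-INF, where $\Delta_{\min}$ is the least positive gap.

In Theorem 1 we attain the constant of (1) at each single play, in finite time and uniformly over all distributions on $[0,1]$. Theorem 2 shows that the same policy has the right order of regret before Theorem 1 applies. Theorem 3 shows that the time from which Theorem 1 applies is nearly the earliest possible.

Throughout, $H=\sum_{j:\Delta_j>0}1/\Delta_j$.

## 2. Main results

Our policy, RETEST, works in epochs of doubling length and makes three kinds of plays.

- A *search* looks for the best machine and estimates $\mu^*$.
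- A machine with enough evidence against it is suspended from the search. A short *test* in each epoch keeps this evidence above a rising threshold.
- All other plays are *repeats* of choices made in the previous search. Their rewards are discarded.

The rewards $X_{j,1},X_{j,2},\dots$ of machine $j$ in searches and tests form its *record*. For $v<1$ and $x>0$, let

$$W_{j,\ell}(v)=\int_0^1\prod_{t=1}^{\ell}\Big(1-\lambda+\lambda\frac{1-X_{j,t}}{1-v}\Big)\pi(d\lambda),\qquad \sigma_j(v,x)=\inf\{\ell\ge1:\ln W_{j,\ell}(v)\ge x\}, \tag{3}$$

where $\pi$ is the probability measure $d\lambda/(\lambda\ln^2(e/\lambda))$. A large value of $W_{j,\ell}(v)$ is evidence that $\mu_j<v$. The time $\sigma_j(v,x)$ is nonincreasing in $v$ and nondecreasing in $x$.

The policy has one parameter, $0<\eta\le1/2$. Put $\alpha=\eta/4$, $b=2^{16}/\alpha$, and

$$n_k=2^kK,\qquad L_k=\ln n_k,\qquad \varepsilon_k=2^{-k/2}n_k^{\alpha},\qquad q_k=\lfloor 2^k/L_k\rfloor .$$

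> **Procedure:** the search of epoch $k$.
>
> **Initialization:** Give each active machine $j$ the index $+\infty$ and set $m_j=s_{j,k}$.
>
> **Loop**, until $n_k$ plays have been made (the last block may be cut short):
> 1. Select the active machine $j$ with the largest index, breaking ties by the least $j$.
> 2. Play it for a block of $m_j$ plays.
> 3. Set its index to the average reward of this block plus $\sqrt{b/m_j}$, then double $m_j$.
>
> **Output:** Let $u_k$ be the least index that a machine had when it was selected. Let $N_{j,k}$ be the number of plays of $j$. For each active $j$ set $s_{j,k+1}=\max\{1,m/2\}$, where $m$ is the length of its last complete block.

*Figure 1.* The search.

> **Randomized policy:** RETEST.
>
> **Initialization:** Make $16K$ uniformly random plays and discard the rewards. Set $u_1=1$, $N_{j,1}=2$ and $s_{j,2}=1$. Let $U,V_2,V_3,\dots$ be independent and uniform on $[0,1]$.
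>
> **Loop:** Epoch $k=2,3,\dots$ consists of the plays $4n_k<n\le8n_k$.
> 1. Set $v_k=\min\{u_{k-1},1\}-(20+V_k)\varepsilon_k$ and $x_k=\ln(Kn_k)+(1+U)\sqrt{L_k}$.
> 2. Machine $j$ *passes* if its record has length at least $\sigma_j(v_k,x_k)$. Machines that pass are *suspended* and the others are *active*. If all pass, all are active. For suspended $j$ set $s_{j,k+1}=2^{k-2}$.
> 3. Draw an integer $S\in[4n_k,8n_k-Kq_k]$ with $\mathbb P\{S=t\}\propto1/t$. Reserve the $Kq_k$ plays after time $S$, allotting $q_k$ to each machine. Test each suspended $j$ by playing it until its record has length at least $\sigma_j(v_k+\varepsilon_k,x_{k+1})$ or its allotment runs out.
> 4. Run the search on $n_k$ successive unreserved plays. Before it, skip a number of unreserved plays drawn uniformly from $\{0,\dots,2n_k-1\}$.
> 5. At every other play, including unused reserved plays, choose $j$ with probability $N_{j,k-1}/n_{k-1}$.

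*Figure 2.* The policy RETEST.

Several ingredients are borrowed. Geometric blocks appear in the policy UCB2 of Auer et al., and fresh estimates in each epoch in Gupta, Koren and Talwar (2019). Sampling from past plays is a recommendation rule of Bubeck, Munos and Stoltz (2011). Playing a machine until the evidence against it reaches about $\ln n$ is the principle of Honda and Takemura (2010). The statistic (3) is a portfolio mixture with a prior in the style of Robbins (1970); see Orabona and Jun (2024).

Below, $C$ denotes constants that depend **only on $\eta$**.

**Theorem 1.** *Let RETEST be run on $K\ge2$ machines with arbitrary reward distributions on $[0,1]$. For every suboptimal machine $j$ and every $n$ with $n^{1-\eta}\ge K/\Delta_j^2$,*

$$\mathbb P\{I_n=j\}\le\Big(1+\frac{C\ln\ln n}{\sqrt{\ln n}}\Big)\frac1{n\,\kappa_j^*}+\frac{C}{n\,\Delta_j\sqrt{\ln n}} . \tag{4}$$

*Remark.* By (1), every policy with subpolynomial regret has $\limsup_n n\,\mathbb P\{I_n=j\}\ge1/\kappa_j^*$. So the leading constant in (4) is optimal on every instance. It is at most $1/(2\Delta_j^2)$, against $8/\Delta_j^2$ in (2). The gaps of the other machines play no role, and the optimal machine need not be unique.

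**Theorem 2.** *For all $K\ge2$, all reward distributions on $[0,1]$ and all $n\ge1$, the same policy satisfies*

$$r_n\le C\min\big\{H/n,\ \sqrt{K/n}\big\}.$$

*Remark.* Summation gives $R_n\le C\min\{H(1+\ln n),\sqrt{Kn}\}$. Using Theorem 2 up to time $(K/\Delta_{\min}^2)^2$ and Theorem 1 afterwards gives, for all $n\ge3$,

$$R_n\le\sum_{j:\Delta_j>0}\Big[\frac{\Delta_j}{\kappa_j^*}\big(\ln n+C\sqrt{\ln n}\,\ln\ln n\big)+C\sqrt{\ln n}+\frac{C\ln(K/\Delta_{\min})}{\Delta_j}\Big].$$

Thus the order of (2), the constant of (1) and the minimax order all follow from the bounds on single plays. Those bounds can equally be summed over any other fixed set of plays.

The last result shows that (4) fails for $\eta=0$, whatever the policy and even if a constant factor is given up.

**Theorem 3.** *Let $c\ge1$, $K\ge2$, $0<\Delta\le1/4$ and*

$$\frac{2cK}{\Delta^2}\le n<\frac{K-1}{44\Delta^2}\ln\frac K{4\Delta}.$$

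*For every policy there are reward distributions on $[0,1]$ and a machine $j$ with $\Delta_j=\Delta$ such that*

$$\mathbb P\{I_n=j\}>\frac cn\Big(\frac1{\kappa_j^*}+\frac1{\Delta_j}\Big).$$

Theorems 2 and 3 are proved in the appendices.

## 3. Proofs

We write $A\lesssim B$ for $A\le CB$. "Large" means larger than a constant depending only on $\eta$. Put

$$p=4/\alpha,\qquad \rho_k=\varepsilon_kn_k^{-\alpha/2},\qquad \beta_k=e^{-\sqrt{L_k}}/n_k .$$

Then $n_k^{-2}\le\beta_k\lesssim\beta_{k+1}$.

We regard each record as an initial segment of an infinite i.i.d. sequence, on which (3) is defined. Discarded rewards come from an independent source. This does not change the law of the plays. Let $\mathcal F_k$ be generated by $U,V_2,\dots,V_k$ and the searches and tests before epoch $k$. Given $\mathcal F_k$, the unread parts of the sequences are independent and have their original laws.

Besides Wald's identity, we use three standard facts.

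**Fact 1** (Hoeffding). *The average of $m$ independent $[0,1]$-valued variables exceeds its mean by $a\ge0$ or more with probability at most $e^{-2ma^2}$. The same holds for the lower tail.*

**Fact 2** (Ville). *A nonnegative supermartingale started at $1$ ever reaches $e^x$ with probability at most $e^{-x}$.*

**Fact 3** (Honda & Takemura, 2010; see also Garivier et al., 2022). *If $X\sim P_j$ and $\mu_j<v<1$, then*

$$\kappa_j(v)=\max_{0\le\lambda\le1}\mathbb E\ln\Big(1-\lambda+\lambda\frac{1-X}{1-v}\Big)\ \ge\ 2(v-\mu_j)^2. \tag{5}$$

### 3.1. The length of a test

Fix a machine and drop its subscript. For $\mu<v<1$, put $d=v-\mu$. Let $Y_\lambda$ be the argument of the logarithm in (5), let $\lambda_v$ be a maximizer, and put $\theta_v=\lambda_v/(1-v)$. Then

$$Y:=Y_{\lambda_v}=1+\theta_v(v-X)\in(0,1+\theta_v]\quad\text{a.s.}$$

Since $2d^2\le\kappa(v)\le\theta_vd$, we have $\theta_v\ge2d$.

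Part (a) below is the usual optimality condition for portfolios (Bell & Cover, 1980). Part (b) is what makes our bounds uniform in the distribution.

**Lemma 1.**

*(a) $\mathbb E[Y_\lambda/Y]\le1$ for all $\lambda\in[0,1]$.*

*(b) $d\ln(1+\theta_v)\le2\kappa(v)$.*

*(c) If $A\ge1$ and $0<\mu^*-v<de^{-4A}/(4A)$, then $\dfrac1{\kappa(v)}\le\dfrac{1+1/A}{\kappa^*}+\dfrac1{Ad}$.*

*Proof.* (a) By optimality, $t^{-1}\mathbb E\ln(1+t(Y_\lambda/Y-1))\le0$ for $0<t\le1/2$. Let $t\downarrow0$ and use monotone convergence.

(b) Put $a=1-\mathbb E[1/Y]$, which is nonnegative by (a), and $\phi(y)=\ln y+1/y-1$. Then

$$\kappa(v)=\mathbb E\phi(Y)+a,\qquad \theta_vd=\mathbb E\big[(Y-1)^2/Y\big]+a .$$

For $y\le1$, the inequality $\ln y\ge(y-1/y)/2$ gives $(y-1)^2/y\le2\phi(y)$. For $y>1$, concavity of the integrand gives

$$\phi(y)=\int_0^{\ln y}(1-e^{-t})\,dt\ge\tfrac12(1-1/y)\ln y .$$

As $(y-1)/\ln y$ is increasing, we get $(Y-1)^2/Y\le c\,\phi(Y)$ with $c=2\theta_v/\ln(1+\theta_v)\ge2$. Hence $\theta_vd\le c\,\kappa(v)$, which is (b).

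(c) For $v<s<1$, the number $\theta=\theta_s/(1+\theta_s(s-v))$ is at most $1/(1-v)$, and

$$1+\theta(v-X)=\frac{1+\theta_s(s-X)}{1+\theta_s(s-v)} .$$

So $0\le\kappa(s)-\kappa(v)\le\theta_s(s-v)$. In particular $\kappa$ is continuous on $(\mu,1)$. Taking $\lambda=1/2$ in (5) shows that $\kappa(s)\to\infty$ as $s\to1$.

If (c) fails, then $\kappa(v)<Ad$ and $\kappa^*>(1+1/A)\kappa(v)$. Choose $s\in(v,\mu^*)$ with $\kappa(s)=(1+1/A)\kappa(v)$. By (b) at level $s$,

$$\theta_s\le e^{4\kappa(v)/d}-1\le4e^{4A}\kappa(v)/d .$$

Then $\kappa(v)/A\le\theta_s(s-v)<\kappa(v)/A$, a contradiction. □

**Lemma 2.** *Let $n$ be large and $L=\ln n$. If $\min\{d,1-v\}\ge n^{-1/2}$ and $0<x\le3L$, then*

$$\frac x{\kappa(v)}\le\mathbb E\,\sigma(v,x)\le\frac{x+C\ln L}{\kappa(v)}+\frac2d .$$

*Proof.* Let $F_\ell(\lambda)$ be the logarithm of the product in (3). It is concave in $\lambda$ and vanishes at $0$. So $F_\ell(\lambda_v)\ge y>0$ implies $F_\ell\ge(1-1/L)y$ on $[(1-1/L)\lambda_v,\lambda_v]$. Since $\lambda_v\ge2d(1-v)\ge2/n$, this interval has $\pi$-measure at least $1/(L\ln^2(2e/\lambda_v))\ge L^{-4}$.

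Hence $\sigma=\sigma(v,x)$ is at most the first time at which the random walk $F_\ell(\lambda_v)$ reaches

$$y=\frac{x+4\ln L}{1-1/L}\le x+C\ln L .$$

The walk has drift $\kappa(v)$ and steps at most $\ln(1+\theta_v)$. Wald's identity and Lemma 1(b) give the upper bound.

By Lemma 1(a), $W_\ell(v)e^{-F_\ell(\lambda_v)}$ is a nonnegative supermartingale started at $1$. Optional stopping gives $\mathbb E\,e^{x-F_\sigma(\lambda_v)}\le1$. Jensen's inequality and Wald's identity then give $x\le\mathbb EF_\sigma(\lambda_v)=\kappa(v)\,\mathbb E\sigma$. □

### 3.2. The search

We first bound the probability of a wrong pass. If $v\le\mu_i<1$, then $W_{i,\ell}(v)\le W_{i,\ell}(\mu_i)$, and the latter is a martingale. If $\mu_i=1$, then $W_{i,\ell}(v)\le1$. So Fact 2 gives

$$\mathbb P\{\text{some }i\text{ with }\mu_i\ge v_k\text{ passes in epoch }k\}\le\beta_k . \tag{6}$$

Next we record two properties of the block lengths:

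$$s_{j,k+1}\le1+\frac{s_{j,k}+N_{j,k}}4\quad(j\text{ active}),\qquad\sum_js_{j,k}\le\frac{n_k}2 . \tag{7}$$

The first holds because blocks of lengths $s,2s,\dots,m$ contain $2m-s$ plays. The second follows by induction, since $K+3n_k/8+n_k/4\le n_k$.

Thus every active machine completes its first block, and $u_k$ is finite. When the index $u_k$ is selected, no index is larger. So every active machine has a complete block with index at most $u_k$. We call it the machine's *witness*.

Cut the unread rewards of machine $j$ into consecutive blocks of lengths $m=s_{j,k},2s_{j,k},\dots$. Let $B_{j,m}$ be the index that the block of length $m$ would produce. These variables are independent given $\mathcal F_k$. Call a block *low* if its average is at most $\mu_j-\frac12\sqrt{b/m}$. By Fact 1, this has conditional probability at most $e^{-b/2}$.

For $x>0$ put $\tau_j(x)=\sum_m2m\,\mathbf 1\{B_{j,m}\ge\mu_j+x\}$. Apart from the first block, a block of length $2m$ is started only if $B_{j,m}\ge u_k$. Therefore

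$$u_k\ge\mu_j+x\quad\Longrightarrow\quad N_{j,k}\le s_{j,k}+\tau_j(x). \tag{8}$$

The terms of $\tau_j(x)$ with $m\le4b/x^2$ total at most $16b/x^2$. Each other term is nonzero with probability at most $e^{-mx^2/2}$. By Minkowski's inequality,

$$\mathbb E[\tau_j(x)^{p+1}\mid\mathcal F_k]^{1/(p+1)}\lesssim x^{-2}. \tag{9}$$

Let $w_k^+$ and $w_k^-$ be the positive and negative parts of $u_k-\mu^*$.

**Lemma 3.** *For $k\ge2$,*

$$\mathbb P\{|u_{k-1}-\mu^*|>\rho_k\}\lesssim\beta_k,\qquad \mathbb E(w_k^-)^2\lesssim\min\Big\{2^{-k},\ \frac1{n_k}+\frac{H^2}{n_k^2}\Big\}.$$

*Proof.* Let $M$ be the number of optimal machines. Let $(a,\gamma_k)$ be either of the pairs

$$\big(p,\ 2^{-k/2}\big),\qquad\big(2,\ \sqrt{M/n_k}+H/n_k\big).$$

In both cases $\gamma_2\ge1/4$ and $\gamma_k\le2\gamma_{k+1}$. For $x\ge\gamma_k$ we also have

$$\sum_j(\Delta_j+x)^{-2}\le\min\{K/x^2,\ M/x^2+H/x\}\le2n_k\gamma_k/x .$$

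*Overestimation.* If $w_k^+\ge x$, then (7) and (8) give $\sum_j\tau_j(\Delta_j+x)\ge n_k/2$. By (9) and the inequalities of Minkowski and Markov, $\mathbb P\{w_k^+\ge x\}\lesssim(\gamma_k/x)^{p+1}$ for $x\ge\gamma_k$. Hence

$$\mathbb E(w_k^+)^a\lesssim\gamma_k^a . \tag{10}$$

For the first pair this holds trivially at $k=1$ too. It gives $\mathbb P\{w_{k-1}^+>\rho_k\}\lesssim n_k^{-\alpha p/2}=n_k^{-2}$. Outside this event $v_k\le\mu^*$, so (6) yields

$$\mathbb P\{\text{some optimal machine is suspended in epoch }k\}\lesssim\beta_k . \tag{11}$$

*Block lengths.* Fix an optimal $i$ and put $z_k=s_{i,k}^{-1/2}$. If $i$ is active and its witness has length $m$, then $z_{k+1}\le\sqrt{2/m}$. There are three cases.

- The witness is not low. Then $\frac12\sqrt{b/m}\le w_k^+$, so $z_{k+1}\le w_k^+$.
- The witness is low. Summing over $m$, this case contributes at most $2^{a/2+1}e^{-b/2}\,\mathbb Ez_k^a\le2^{-a-1}\mathbb Ez_k^a$ to $\mathbb Ez_{k+1}^a$.
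- Machine $i$ is suspended. Then $z_{k+1}=2\cdot2^{-k/2}\le1$. This case contributes $\lesssim\gamma_k^a$, directly for the first pair and by (11) for the second.

With (10) we get $\mathbb Ez_{k+1}^a\le C\gamma_k^a+2^{-a-1}\mathbb Ez_k^a$. By induction,

$$\mathbb E\,s_{i,k}^{-a/2}\lesssim\gamma_k^a . \tag{12}$$

*Underestimation.* Put $Z_i=\sup_m(\mu^*-B_{i,m})_+$. The witness shows that $w_k^-\le Z_i$ for every active optimal $i$. We claim that, for $x>0$,

$$\mathbb P\{Z_i>x\mid\mathcal F_k\}\le e^{-y/2},\qquad y=s_{i,k}x^2 . \tag{13}$$

By Fact 1, the $r$-th block has $B_{i,m}<\mu^*-x$ with probability at most $\delta e^{-2^ry}$, where $\delta=e^{-2b}\le1/4$. For $y>1$, a union bound gives (13). For $y\le1$, we have $\sum_{r\ge1}e^{-2^ry}\le1+\log_2(1/y)$. Independence then gives

$$\mathbb P\{Z_i\le x\mid\mathcal F_k\}\ge e^{-2\delta(1+\log_2(1/y))}\ge y/2\ge1-e^{-y/2},$$

which proves the claim.

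From (12) and (13), $\mathbb E[(w_k^-)^p;\ i\text{ active}]\lesssim2^{-kp/2}$. Also $w_k^-\le1$ for all $k\ge1$. Together with (10), (11) and Markov's inequality, this proves the first assertion and the bound $2^{-k}$ in the second.

Finally, the $Z_i$ are conditionally independent. With $i$ ranging over the optimal machines, (13) gives

$$\mathbb E\big[\min_iZ_i^2\mid\mathcal F_k\big]\le\frac2{\sum_is_{i,k}}\le\frac2{M^2}\sum_i\frac1{s_{i,k}} .$$

By (12) for the second pair, the expectation is $\lesssim\gamma_k^2/M\lesssim1/n_k+H^2/n_k^2$. Adding (11) completes the proof. □

### 3.3. Regular epochs

Call epoch $k$ *regular* if $n_k$ is large and the following conditions hold:

- $|u_{k-1}-\mu^*|\le\rho_k$;
- no machine with $\mu_i\ge v_k$ passes;
- $\frac1\ell\sum_{t\le\ell}X_{j,t}\le\mu_j+\sqrt{2L_k/\ell}$ for all $j$ and all $\ell\le n_k$.

By Lemma 3, (6) and Fact 1, epoch $k$ is irregular with probability $\lesssim\beta_k$. This is trivial when $n_k$ is not large. In a regular epoch,

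$$\mu^*-22\varepsilon_k\le v_k\le\mu^*-19\varepsilon_k . \tag{14}$$

So no optimal machine passes, and a machine is suspended exactly when it passes.

**Lemma 4.** *Let epoch $k$ be regular.*

*(a) If $d=v-\mu_j\ge\varepsilon_k$ and $1-v\ge\varepsilon_k$, then $\sigma_j(v,x_{k+1})\le130L_k/d^2$ and $\sigma_j(v,x_{k+1})\le q_k$.*

*(b) If epoch $k+1$ is also regular, every machine suspended in epoch $k$ is suspended in epoch $k+1$.*

*Proof.* (a) Let $\ell=\lceil128L_k/d^2\rceil\le130L_k/d^2$. Since $n_k$ is large, $\ell\le130L_k2^kn_k^{-2\alpha}\le2^k/L_k$, so $\ell\le q_k$. By regularity, the first $\ell$ rewards have average at most $v-d/2$.

Take $\lambda=(1-v)\theta$ with $d/8\le\theta\le d/4$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$F_\ell(\lambda)\ge\ell(\theta d/2-\theta^2)\ge\ell d^2/32\ge4L_k .$$

As $\varepsilon_k\ge n_k^{-1/2}$, these $\lambda$ have $\pi$-measure at least $\ln2/\ln^2(8en_k)\ge1/n_k$. Hence $\ln W_{j,\ell}(v)\ge3L_k\ge x_{k+1}$.

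(b) A suspended machine has $\mu_j<v_k$. By (a) with $v=v_k+\varepsilon_k$, its test reaches the target length. Since $\varepsilon_{k+1}/\varepsilon_k\le2^{-3/8}<18/22$, (14) gives $v_{k+1}\ge v_k+\varepsilon_k$. So the machine passes in epoch $k+1$. □

Let $Q_{j,k}$ be the number of test plays of $j$ in epoch $k$. Lemma 2 determines $\mathbb E\sigma$ only up to an error that exceeds its increase over one epoch. The random shift $U$ divides this error by $\sqrt{L_k}$. The shift $V_k$ deals with the dependence of $v_k$ on the rewards.

**Lemma 5.** *Let $j$ be suboptimal, and let $J$ be the set of $v\ge\mu_j+\varepsilon_k$ in the interval $[\mu^*-20\varepsilon_k-\rho_k,\ \mu^*-19\varepsilon_k+\rho_k]$. Then $v-\mu_j\ge\Delta_j/22$ on $J$ and, with $\sup\emptyset=0$,*

$$\frac{\mathbb EQ_{j,k}}{\ln2}\le\Big(1+\frac{C\ln L_k}{\sqrt{L_k}}\Big)\sup_{v\in J}\frac1{\kappa_j(v)}+\frac C{\Delta_j\sqrt{L_k}} .$$

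*Proof.* For $v\in J$ and $d=v-\mu_j$, we have $\Delta_j\le d+21\varepsilon_k\le22d$.

Write $L=L_k$. An irregular epoch contributes $\lesssim n_k\beta_k\lesssim L^{-1/2}$ to $\mathbb EQ_{j,k}$, so we may assume that $n_k$ is large. Put $h=(1+L^{-1/2})\ln2$, so that $x_{k+1}\le x_k+h$, and define

$$g(v)=\sigma_j(v,x_k+h)-\sigma_j(v,x_k),\qquad v\in J .$$

Suppose the epoch is regular and $j$ is suspended. Then $v'=v_k+\varepsilon_k$ lies in $J$, and the record already has length at least $\sigma_j(v_k,x_k)\ge\sigma_j(v',x_k)$. Hence $Q_{j,k}\le g(v')$.

Condition on all reward sequences and on $U,V_2,\dots,V_{k-1}$. This fixes the function $g$ and leaves $v'$ uniform on an interval of length $\varepsilon_k$. Therefore

$$\mathbb E[g(v');\ v'\in J]\le\frac1{\varepsilon_k}\int_J\mathbb Eg(v)\,dv\le(1+2n_k^{-\alpha/2})\sup_{v\in J}\mathbb Eg(v).$$

Fix $v\in J$ and let $f(x)=\mathbb E\sigma_j(v,x)$. The threshold $x_k$ is independent of the rewards and uniform on an interval $[a,a+\sqrt L]$. So

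$$\mathbb Eg(v)=\frac1{\sqrt L}\int_a^{a+\sqrt L}\big(f(x+h)-f(x)\big)dx=\frac1{\sqrt L}\int_a^{a+h}\big(f(x+\sqrt L)-f(x)\big)dx .$$

By Lemma 2, the last integrand is at most $(\sqrt L+C\ln L)/\kappa_j(v)+2/d$. The result follows. □

**Lemma 6.** *If $n_k$ is large and $\varepsilon_k\le4\Delta_jn_k^{-\alpha}$, then $\mathbb EN_{j,k}\lesssim L_k^{-1/2}$.*

*Proof.* Write $L=L_k$, $\Delta=\Delta_j$ and $r=\lfloor\alpha L\rfloor$. Then $br\ge2^{15}L$ and

$$2^{r-k}\le n_k^\alpha\varepsilon_k^2\le16\Delta^2n_k^{-\alpha}. \tag{15}$$

In particular $k-r\ge2$. For all $h\ge k-r$ we have $\varepsilon_h\le n_k^{\alpha/2}\varepsilon_k\le\Delta/44$. In a regular epoch $k$, (14) therefore gives $v_k-\mu_j\ge\Delta/2$. By Lemma 4(a),

$$\text{if }j\text{ is active in a regular epoch }k\text{, it starts that epoch with a record shorter than }520L/\Delta^2. \tag{16}$$

We first bound the probability that $j$ is active in epoch $k$. Suppose that it is, and that epochs $k-r,\dots,k$ are regular. By Lemma 4(b), $j$ is active in all of them.

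For $k-r\le h<k$ we have $u_h\le\mu_j+2\Delta$. So the witness of $j$ in epoch $h$ is either low or of length at least $b/(16\Delta^2)$. If $r/2$ or more of these witnesses were not low, the record would have length at least $br/(32\Delta^2)\ge1024L/\Delta^2$, against (16). Thus at least $r/2$ are low.

An epoch in which $j$ completes $c$ blocks raises $\log_2s_j$ by at least $c-2$. So in these $r$ epochs $j$ completes at most $\log_2n_k+2r\le2\log_2n_k$ blocks.

Consider the first $\lfloor2\log_2n_k\rfloor$ complete blocks of $j$ from epoch $k-r$ on, or all of them if there are fewer. Whether a block will be completed is known when it starts. So each is low with probability at most $e^{-b/2}$ given the past. By a union bound over subsets, at least $r/2$ of them are low with probability at most $n_k^2e^{-br/4}\le n_k^{-2}$. Using (15),

$$\mathbb P\{j\text{ active in epoch }k\}\lesssim n_k^{-2}+\sum_{h=k-r}^k\beta_h\lesssim2^{r-k}\lesssim\Delta^2n_k^{-\alpha}.$$

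Now suppose that $j$ is active in epoch $k$ and that epochs $k-1,k,k+1$ are regular. Then $j$ was active in epoch $k-1$, so $s_{j,k}$ is at most the length of its record. Also $u_k\ge\mu_j+\Delta/2$. By (8) and (16),

$$N_{j,k}\le520L/\Delta^2+\tau_j(\Delta/2).$$

Being active is an $\mathcal F_k$-measurable event, so (9) gives

$$\mathbb EN_{j,k}\lesssim\frac L{\Delta^2}\,\mathbb P\{j\text{ active in epoch }k\}+n_k\beta_k\lesssim Ln_k^{-\alpha}+e^{-\sqrt L}\lesssim L^{-1/2}.\qquad\square$$

### 3.4. From epochs to single plays

**Proof of Theorem 1:** Let play $n$ belong to epoch $k$. The search and the tests use disjoint sets of machines, and the rewards of repeats are discarded. So the contents of all searches and tests are independent of their positions in time. Consider the three kinds of plays.

- Play $n$ is the $r$-th reserved play with probability $\mathbb P\{S=n-r\}$. Since $Kq_k\le n_k/L_k$, we have $n-r\ge n(1-1/(4L_k))$, and the normalizing sum for $S$ is at least $\ln(2-1/(4L_k))$. So this probability is at most $(1+C/L_k)/(n\ln2)$.
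- Play $n$ is the $r$-th search play with probability at most $1/(2n_k)\le4/n$.
- Play $n$ is a repeat of $j$ with probability at most $\mathbb EN_{j,k-1}/n_{k-1}\le16\,\mathbb EN_{j,k-1}/n$.

Summing over $r$, we obtain for every $j$ and every $n$ in epoch $k$

$$n\,\mathbb P\{I_n=j\}\le\Big(1+\frac C{L_k}\Big)\frac{\mathbb EQ_{j,k}}{\ln2}+4\,\mathbb EN_{j,k}+16\,\mathbb EN_{j,k-1}. \tag{17}$$

Now assume $n^{1-\eta}\ge K/\Delta_j^2$, so that $n\ge3$. We may assume that $n$ is large, since otherwise the last term of (4) exceeds $1$ for a suitable $C$. Then $n/K\ge n^\eta$ is large, and $n$ lies in an epoch $k\ge3$.

For $h\in\{k-1,k\}$ we have $n\le16n_h$, and so

$$\Delta_j^2\ge Kn_h^{\eta-1}/16=(\varepsilon_hn_h^\alpha/4)^2 .$$

By Lemma 6, the last two terms of (17) are $\lesssim L_k^{-1/2}$.

For $v$ in the set $J$ of Lemma 5, we have $0<\mu^*-v\le21\varepsilon_k\le84\Delta_jn_k^{-\alpha}$ and $v-\mu_j\ge\Delta_j/22$. Since $n_k$ is large, Lemma 1(c) applies with $A=\sqrt{L_k}$ and gives

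$$\frac1{\kappa_j(v)}\le\frac{1+L_k^{-1/2}}{\kappa_j^*}+\frac{22}{\Delta_j\sqrt{L_k}} .$$

Insert this in Lemma 5 and then in (17). As $\ln n-\ln8\le L_k\le\ln n$, we obtain (4). □

## 4. Conclusions

The optimal exploration rate $1/(n\kappa_j^*)$ can be attained at each play, uniformly over bounded reward distributions and from almost the earliest possible time. This is compatible with the minimax order of regret at every play.

The result has limits. The constants $b$ and $C$ are large, so until $n$ exceeds a power of $K/\Delta_{\min}$ we match (2) only up to a constant factor. Our proofs use independent rewards, whereas (2) tolerates some dependence. For the total regret alone, Honda and Takemura (2015) have a smaller second-order term. Finally, we do not know whether a bound like (4) can hold from time $O((K/\Delta_j^2)\ln(K/\Delta_j))$ on, which would match Theorem 3.

## Appendix A: Proof of Theorem 2

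For $n\le16K$ we have $r_n=\sum_j\Delta_j/K\le\min\{H/K,1\}$, which suffices.

Put $G_k=\min\{H,\sqrt{Kn_k}\}$. This sequence is nondecreasing, and $\sum_j\Delta_j\le G_k$. By (17), it is enough to prove

$$\sum_j\Delta_j\,\mathbb EQ_{j,k}\lesssim G_k,\qquad\sum_j\Delta_j\,\mathbb EN_{j,k}\lesssim G_k . \tag{18}$$

Lemma 5 and (5) give $\mathbb EQ_{j,k}\lesssim\Delta_j^{-2}$. Also $Q_{j,k}\le2^k$. Hence $\Delta_j\mathbb EQ_{j,k}\lesssim\min\{1/\Delta_j,2^{k/2}\}$, which proves the first bound in (18).

The second bound is clear for $k=1$. For $k\ge2$ put

$$\Phi_k=\sum_j\Delta_jN_{j,k},\qquad\Psi_k=\sum_{j\text{ active}}\Delta_js_{j,k}.$$

If a suboptimal $j$ has $\Delta_j\ge2w_k^-$, then (8) applies with $x=\Delta_j/2$. Otherwise $\Delta_j<2w_k^-$, and also $\Delta_j\le H\Delta_j^2\le4H(w_k^-)^2$. So for every $\xi\ge0$,

$$\Phi_k\le\Psi_k+\xi n_k+\sum_{j:\Delta_j>\xi}\Delta_j\tau_j(\Delta_j/2)+n_k\min\{2w_k^-,\ 4H(w_k^-)^2\}.$$

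By (9), the two middle terms have expectation $\lesssim H$ for $\xi=0$ and $\lesssim\sqrt{Kn_k}$ for $\xi=2^{-k/2}$.

For the last term we use Lemma 3. The first entry of the minimum shows that its expectation is $\lesssim\sqrt{Kn_k}$. The expectation is also $\lesssim H$: use the second entry if $H^2\le n_k$ and the first otherwise. Thus

$$\mathbb E\Phi_k\le\mathbb E\Psi_k+CG_k .$$

By Lemma 4(b), the probability that some machine is suspended in epoch $k$ and active in epoch $k+1$ is $\lesssim\beta_k\le2^{-k}$. Such a machine has $s_{j,k+1}=2^{k-2}$. Together with (7), this gives

$$\mathbb E\Psi_{k+1}\le C\sum_j\Delta_j+\frac{\mathbb E\Psi_k+\mathbb E\Phi_k}4\le\frac{\mathbb E\Psi_k}2+CG_k .$$

Since $\Psi_2=\sum_j\Delta_j$, induction yields $\mathbb E\Psi_k\lesssim G_k$. Hence $\mathbb E\Phi_k\lesssim G_k$, which is the second bound in (18). □

## Appendix B: Proof of Theorem 3

We use inequality (6) of Garivier, Ménard and Stoltz (2019). If two instances differ only in machine $i$, then for every event $E$ determined by the first $n$ plays,

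$$\mathbb E[T_i(n)]\,D(P_i\|P_i')\ge\mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2 . \tag{19}$$

Here $\mathrm{kl}$ is the divergence between Bernoulli distributions.

Suppose the conclusion fails for some policy. In the first instance, machine 1 always pays $1/2$ and the others are Bernoulli with mean $1/2-\Delta$. For $j\ge2$, (5) gives $1/\kappa_j^*+1/\Delta\le1/\Delta^2$, so $\mathbb P\{I_n=j\}\le1/(2K)$. Hence $\mathbb P\{I_n=1\}\ge1/2$.

Choose $i\ge2$ with $\mathbb E[T_i(n)]\le n/(K-1)$, and form the second instance by raising its mean to $1/2+\Delta$. Machine 1 now has gap $\Delta$. Taking $\lambda=1$ in (5) gives $\kappa_1^*\ge-\ln(1-2\Delta)\ge2\Delta$. Therefore

$$\mathbb P'\{I_n=1\}\le\frac{3c}{2n\Delta}\le\frac\Delta K .$$

Bounding the divergence by the $\chi^2$ distance gives $D(P_i\|P_i')\le4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$. Now (19) with $E=\{I_n=1\}$ yields

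$$\frac{22\Delta^2n}{K-1}\ge\frac12\ln\frac K{4\Delta},$$

which contradicts the assumption on $n$. □
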